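# How Many Samples Reveal Whether a Distribution Is Robust to Indiscriminate Poisoning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suya, Zhang, Tian and Evans measure the vulnerability of a distribution by the largest risk that poisoning can force on a linear learner. They prove that the vulnerability of a training set of size $n$ converges to this quantity, at a rate that works out to $n^{-1/4}$. We show that for the regularized SVM this rate is optimal among all estimators, although the learner itself converges at rate $n^{-1/2}$. Above a dimension threshold independent of $n$, we determine the minimax error up to absolute constants in every parameter. The lower bound uses a distribution on which every attack has risk zero, yet whose samples are vulnerable. The optimal exponent becomes $1/3$ when margins have bounded density. No statistical query algorithm attains any polynomial rate efficiently. The same mechanism answers a question of Davis and Drusvyatskiy on the uniform convergence of proximal maps.

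## 1 Introduction

In an indiscriminate poisoning attack, an adversary adds a small fraction of examples to a training set in order to raise the test error of the trained model. Such attacks severely damage linear models on some datasets and barely affect them on others. Suya et al. [17] explain the difference through properties of the underlying distribution: class separation, variance, and the size of the set of allowed poisoning points.

Attacks are carried out on samples, so this explanation needs a link between samples and distributions. Theorem 4.3 of [17] supplies it. If the loss is $\lambda$-strongly convex and the risk is $\rho$-Lipschitz, the two optimal poisoning risks differ by at most $2\rho\sqrt{\epsilon'/\lambda}$, where $\epsilon'$ is the uniform deviation of the empirical loss. For a regularized SVM on the unit ball, this gives

$$O\big(\rho\,\lambda^{-3/4}n^{-1/4}\big).\tag{1}$$

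The square root looks like a loss in the proof, because under any fixed attack the trained model converges at rate $n^{-1/2}$. This paper determines how far (1) can be improved, whether by a better analysis or by a different estimator.

**Contributions.** Let $\epsilon$ be the poisoning budget and $d$ the dimension, and put

$$\bar\epsilon=\min\{\epsilon,\sqrt\lambda\},\qquad d_*=\min\{d,\;1+\bar\epsilon\sqrt n\}.$$

For $\epsilon\le1/8$, $\lambda\le1/4$, $\rho\ge4$ and $d\ge2+36/\bar\epsilon^2$, we prove that the minimax error in estimating the optimal poisoning risk of the SVM is

$$\Theta\Big(\min\Big\{1,\ \frac\rho\lambda\sqrt{\frac{d_*}{n}}\Big\}\Big)$$

(Theorems 4.2 and 5.1). In high dimension, (1) is therefore sharp in $\rho$, $\lambda$ and $n$ when $\epsilon\ge\sqrt\lambda$. For $n^{-1/2}\le\epsilon\le\sqrt\lambda$, it can be improved by a factor of order $(\epsilon/\sqrt\lambda)^{1/2}$ and by no more.

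We then identify what makes the rate slow. With bounded margin densities, the optimal rate is $n^{-1/3}$, without logarithms (Theorems 4.4 and 5.3). With a smooth loss, the gap between sample and distribution is $O(n^{-1/2})$. Finally, we show that efficient estimation is impossible in the statistical query model, and impossible in general under the noisy XOR hypothesis (Theorem 5.4).

**Related Work.** Steinhardt et al. [16] bound the damage of poisoning from above. Koh et al. [12] and Lu et al. [14] describe attainable models through optimality conditions, as we do. Attackers who see the sample have been separated from those who do not for feature selection [8] and mean testing [4]. Blanc et al. [3] show that a modified learner can remove this advantage under additive noise. Our learner is fixed, and the quantity to be estimated is its vulnerability. We know of no earlier lower bound for this problem. Lower bounds for learning do not imply one, since an optimal value can be much easier to estimate than an optimizer [13].

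The closest technical work is by Davis and Drusvyatskiy [7]. They prove that empirical proximal maps converge uniformly at rate $\tilde O(\sqrt{d/n})$, and at the dimension-free rate $n^{-1/4}$ for generalized linear models. They ask whether the latter can be improved to $n^{-1/2}$. Our dimension-free upper bound localizes their argument, and Proposition 3.1 answers their question negatively. Foster et al. [9] prove the rate $n^{-1/2}$ for gradients of smooth losses, and dimension-free rates for the ReLU under a margin condition. They and Tian and Royset [18] also show that nonsmooth gradients need not converge uniformly. Such failures do not by themselves separate minimizers.

Our lower bounds use the correlation between majority and parity, an idea from hardness results for agnostic learning of halfspaces [10]; see also [6]. The $n^{-1/3}$ upper bound combines Gaussian PAC-Bayes smoothing [5] with chaining [2].

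## 2 Preliminaries

We represent a labeled example $(x,y)$ by $z=yx\in\mathbb R^d$ and assume $\|z\|\le1$. Any law of $z$ arises from a balanced classification task, by drawing $y$ uniformly and setting $x=yz$. The loss and risk are

$$\ell(w;z)=\phi(w^\top z)+\tfrac\lambda2\|w\|^2,\qquad L(w;\mu)=\mathbb E_\mu\,\ell(w;z),\qquad \mathrm{Risk}(w;\mu)=\mathbb P_\mu(w^\top z\le0).$$

Here $0<\lambda\le1$, and $\phi\ge0$ is convex and 1-Lipschitz with $\phi(0)\le1$. The SVM uses the hinge loss $\phi(a)=\max\{0,1-a\}$. A bias is treated as one more feature, so that $\ell$ is strongly convex as Theorem 4.3 of [17] requires. We call $w^\top z$ the *margin* of $z$. We write $\mu_n$ for the empirical law of $n$ independent draws from $\mu$, and $\mu\psi$ for $\mathbb E_\mu\psi$.

**Threat Model.** We use the model of [17]. Fix a budget $\epsilon\in(0,1]$ and a nonempty compact subset $\mathcal C$ of the unit ball. An *attack* $A=(\delta,\nu)$ consists of a ratio $\delta\in[0,\epsilon]$ and a distribution $\nu$ on $\mathcal C$. It produces the model

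$$w_A(\mu)=\arg\min_w\ \{L(w;\mu)+\delta L(w;\nu)\}.$$

Let $W(\mu)$ be the set of these models, and let $w_c$ be the clean model, for which $\delta=0$. Let $W_n$ be the set of models obtained by adding at most $\epsilon n$ points of $\mathcal C$ to the sample, with repetition allowed. Define

$$V(\mu)=\sup_{w\in W(\mu)}\mathrm{Risk}(w;\mu),\qquad V_n=\sup_{w\in W_n}\mathrm{Risk}(w;\mu),\qquad \widehat V_n=\sup_{w\in W_n}\mathrm{Risk}(w;\mu_n).$$

The first two are the distributional and finite-sample optimal poisoning risks of [17]. The third depends only on the sample.

We have $w=w_A(\mu)$ exactly when there are measurable coefficients $\alpha(z),\alpha'(z)\in-\partial\phi(w^\top z)$ with

$$(1+\delta)\lambda w=\mathbb E_\mu[\alpha z]+F,\qquad F=\delta\,\mathbb E_\nu[\alpha'z].\tag{2}$$

For the hinge loss, a coefficient is $1$ at margins below $1$, is $0$ at margins above $1$, and lies in $[0,1]$ at margin $1$.

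## 3 Disparate Stability of a Distribution and Its Sample

A small example shows where the exponent $1/4$ comes from. Write $\mathrm{prox}_G(x)=\arg\min_w\{G(w)+\frac12\|w-x\|^2\}$.

**Proposition 3.1.** *For every $n$ there is a distribution $\mu$ on a Euclidean unit ball with the following property. Let $G(w)=\mathbb E_\mu\max\{0,-w^\top z\}$, and let $G_n$ be its empirical version. With probability at least $0.99$,*

$$\sup_{\|x\|\le1}\|\mathrm{prox}_{G_n}(x)-\mathrm{prox}_G(x)\|\ge\tfrac14n^{-1/4}.$$

*Proof.* Let $\tau=\frac12n^{-1/4}$ and $z=(\tau,\xi/2)$, where $\xi$ is uniform on $\{\pm e_j:j\le100n^2\}$. With probability at least $0.99$, the sampled vectors $\xi_i$ are orthogonal. In that case take $x=\big(-\frac\tau2,\frac1{2\sqrt n}\sum_i\xi_i\big)$. Then $\|x\|\le1$, and $x^\top z_i=\frac1{8\sqrt n}>0$ for every $i$. Hence $\mathrm{prox}_{G_n}(x)=x$.

Now let $w=(s,v)=\mathrm{prox}_G(x)$. Optimality gives $s\ge-\tau/2+\tau\,\mathbb P(w^\top z<0)$. If $s<0$, the symmetry of $\xi$ makes this probability at least $1/2$, a contradiction. So $s\ge0$, and the first coordinates differ by at least $\tau/2$. ∎

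The gradient of the Moreau envelope is $x-\mathrm{prox}_G(x)$, so the dimension-free rate of [7] is sharp even for convex losses.

In this example, symmetry holds one coordinate of the model in place, and the sample lacks that symmetry. A lower bound for poisoning needs more: all attacks on the distribution must fail, and no estimator may be able to recognize this. Section 5 achieves both by hiding a parity in $\xi$.

## 4 Estimating the Optimal Poisoning Risk

Risk is invariant under positive scaling of $w$, so it is Lipschitz on all of $\mathbb R^d$ only if it is constant. We therefore impose regularity at the attainable models.

**Definition 4.1 (Regular and Diffuse Tasks).** For $\rho\ge1$, a task $(\mu,\mathcal C)$ is *$\rho$-regular* if $\mathbb P_\mu(|w^\top z|\le h)\le\rho h$ for all $w\in W(\mu)$ and $h>0$. It is *$\kappa$-diffuse* if $w^\top z$ has a density bounded by $\kappa$ for all $w\in W(\mu)$.

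A $\kappa$-diffuse task is $\max\{1,2\kappa\}$-regular. Regularity implies

$$|\mathrm{Risk}(w';\mu)-\mathrm{Risk}(w;\mu)|\le\rho\|w'-w\|\qquad\text{for all }w\in W(\mu),\ w'\in\mathbb R^d.\tag{3}$$

The next two theorems are proven in Appendix A.

**Theorem 4.2.** *There is an absolute constant $C$ such that, on every $\rho$-regular task, with probability at least $0.99$,*

$$\max\big\{|V_n-V(\mu)|,\ |\widehat V_n-V(\mu)|\big\}\le C\,\frac\rho\lambda\sqrt{\frac{d_*}n}.$$

**Remark 4.3.** The bound on $V_n$ uses only (3). An attack chosen without seeing the sample has expected risk at most $V(\mu)+\rho/(\lambda\sqrt n)$, by Lemma A.1. The factor $\sqrt{d_*}$ therefore bounds what the attacker gains by seeing the sample. It stays bounded as long as there are $O(\sqrt n)$ poisoning points.

**Theorem 4.4.** *Each of the following holds with probability at least $0.99$, with a constant independent of $d$.*

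1. *If $\phi'$ is 1-Lipschitz, as for logistic regression, and the task is $\rho$-regular, then $|V_n-V(\mu)|\le C_\lambda\,\rho\,n^{-1/2}$.*
2. *If $\phi$ is the hinge loss and the task is $\kappa$-diffuse, then $V_n$ and $\widehat V_n$ are within $C_{\lambda,\kappa}\,n^{-1/3}$ of $V(\mu)$.*

## 5 Characterizing the Limits of Estimation

In this section $\phi$ is the hinge loss. An *estimator* is any function of the sample, possibly randomized. It may know $\mathcal C$ and all the parameters. The proofs are in Appendix B.

### 5.1 General Distributions

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds. Let $\epsilon\le1/8$, $\lambda\le1/4$, $\rho\ge4$, $d\ge2+36/\bar\epsilon^2$ and $n\ge1$, and put*

$$\eta=c\min\Big\{1,\ \frac\rho\lambda\sqrt{\frac{d_*}n}\Big\}.$$

*There are a symmetric convex set $\mathcal C$, a distribution $\mu_0$ and a finite family $(\mu_\sigma)$, all giving $\rho$-regular tasks, such that:*

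1. *$V(\mu_0)=0$, while $V(\mu_\sigma)\ge\eta$ for every $\sigma$.*
2. *Every estimator of $V$ errs by at least $\eta/2$, with probability at least $0.49$, on one of these distributions.*
3. *A sample from $\mu_0$ has $V_n\ge\eta-104\rho/(\lambda\sqrt n)$ with probability at least $0.97$.*
4. *If $n\ge36/\bar\epsilon^2$, all these distributions have the same clean model $w_c$ and the same law of $w_c^\top z$.*

*If $\epsilon\le\lambda/4$, then $\mathcal C$ also contains the support of each distribution.*

**Remark 5.2.** For a small target error $\eta$, put $R=\rho/(\lambda\eta)$. Theorems 4.2 and 5.1 show that $\Theta\big(R^2\min\{d,1+\bar\epsilon^2R^2\}\big)$ samples are necessary and sufficient. By part 4, the robust and vulnerable distributions agree exactly in the three metrics of [17]: projected separability, standard deviation and constraint size.

The lower bound also applies if the Lipschitz hypothesis of [17] is required on a whole hypothesis class. In the construction, all attainable models lie in a box on which the risk is a single $\rho$-Lipschitz function, common to all the distributions. Intersect this box with the ball of radius $\sqrt{2/\lambda}$ and use the result as the hypothesis class. This leaves $V$ unchanged. The finite-sample optimal risk then depends only on the sample, so part 2 applies to it.

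### 5.2 Distributions with Bounded Margin Density

The distributions above can place atoms at margin $1$. Excluding atoms improves the exponent, but only to $1/3$.

**Theorem 5.3.** *Let $\lambda=1/32$ and $\epsilon=10^{-3}$. There is an absolute constant $c>0$ such that, for every $n$, every estimator errs by at least $cn^{-1/3}$, with probability at least $0.49$, on some $3$-diffuse task in dimension $\lceil6n^{2/3}\rceil+2$. The constraint set contains the clean support.*

### 5.3 Efficient Estimators

A *statistical query* algorithm with tolerance $\omega$ [11] adaptively chooses functions $\psi$ with values in $[-1,1]$. For each one it receives $\mu\psi$ up to an adversarial error of at most $\omega$.

We also use the following form of the *noisy XOR hypothesis* (compare [1, 6]). Consider independent pairs $(J,y)$, where $J$ is a uniform $m$-subset of $[k]$. Either $y$ is a uniform sign, or $y$ equals $\prod_{j\in J}\sigma_j$ with probability $3/4$ for a hidden uniform $\sigma\in\{\pm1\}^k$. The hypothesis says that for every $B$ there is an odd $m\ge3$ such that no polynomial-time algorithm, given $k^B$ pairs, distinguishes the two cases with advantage $1/3$ for all large $k$.

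**Theorem 5.4.** *Fix $\epsilon,\lambda,\rho$ as in Theorem 5.1. Consider algorithms that estimate $V$ within $\eta$, with probability at least $2/3$, on every $\rho$-regular task.*

1. *Such an algorithm using $N$ statistical queries of tolerance $\omega$ has $N/\omega^2\ge2^{\Omega(\eta^{-2/3})}$ as $\eta\to0$, already in dimension $O(\eta^{-4/3})$.*
2. *Under the noisy XOR hypothesis, no such algorithm with access to samples runs in time polynomial in $d$ and $1/\eta$.*

**Remark 5.5.** In these instances, the risk of an attainable model is a known function of one coordinate. All the difficulty lies in determining how far poisoning can move that coordinate.

## 6 Discussion on Implications

**Interpreting attacks on benchmarks.** A successful attack on a dataset need not reveal a weakness of its distribution. Fix $\epsilon$ and $\lambda$, let $\rho$ be large, and take $n\approx\rho^4$ in high dimension. In Theorem 5.1, an attacker who sees a sample from $\mu_0$ then forces constant risk. One who knows only $\mu_0$ obtains expected risk $O(1/\rho)$.

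**Choice of loss.** The SVM and logistic regression behave alike in the experiments of [17]. In the worst case they differ: for fixed parameters, seeing the sample can add $\Theta(n^{-1/4})$ to the risk of the former, and only $O(n^{-1/2})$ to that of the latter.

## 7 Limitations

The lower bounds are worst-case, the hard distributions depend on $n$, and the constants are not optimized. They do not contradict the correlations that [17] reports on benchmarks. We do not determine the minimax rate for $d<2+36/\bar\epsilon^2$. For diffuse tasks we determine the dependence on $n$ only. We do not treat an unregularized bias. Part 2 of Theorem 5.4 is conditional, and all other results are unconditional.

## A Proofs of Main Results in Section 4

We use three standard facts; see [19] for the last two.

- If a $\lambda$-strongly convex function has a subgradient $g$ at $w$, its minimizer is within $\|g\|/\lambda$ of $w$.
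- Over a class of sets of VC dimension $O(d)$, we have $\mathbb E\sup|\mu_n-\mu|=O(\sqrt{d/n})$.
- For an $M$-Lipschitz function $\psi$, symmetrization and contraction give

$$\mathbb E\sup_{\|w-w_c\|\le R}\big|(\mu_n-\mu)[\psi(w^\top z)-\psi(w_c^\top z)]\big|\le4MR/\sqrt n.\tag{4}$$

We also need two lemmas, proven in Appendix C. Part (iii) of the first is a form of the usual stability bound [15].

**Lemma A.1.** *Let $D=3\bar\epsilon/\lambda$, and let $A$ be any attack.*

- *(i) $\|w_A(\mu)\|\le\min\{1/\lambda,\sqrt{2/\lambda}\}$ and $\|w_A(\mu)-w_c\|\le D$.*
- *(ii) For every sample, $w_A(\mu_n)$ is within $4/(\lambda\sqrt n)$ of a point of $W_n$.*
- *(iii) If $A$ does not depend on the sample, then $\mathbb E\|w_A(\mu_n)-w_A(\mu)\|\le1/(\lambda\sqrt n)$.*

**Lemma A.2.** *On a $\kappa$-diffuse task, fix $b\in\mathbb R$ and let $I_w=\mathbf 1[w^\top z\le b]$. Then*

$$\mathbb E\sup_{w\in W(\mu)}\|(\mu_n-\mu)(I_wz)\|+\mathbb E\sup_{w\in W(\mu)}|(\mu_n-\mu)I_w|\le C_{\lambda,\kappa}\,n^{-1/3}.$$

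Every point of $W_n$ has the form $w_A(\mu_n)$. By Lemma A.1(ii), the Hausdorff distance therefore satisfies

$$d_H(W_n,W(\mu))\le\sup_A\|w_A(\mu_n)-w_A(\mu)\|+\frac4{\lambda\sqrt n}.\tag{5}$$

By (3), we also have $|V_n-V(\mu)|\le\rho\,d_H(W_n,W(\mu))$.

### A.1 Proof of Theorem 4.2

Let $r=(K/\lambda)\sqrt{d_*/n}$ for a large absolute constant $K\ge4$, and set

$$Z=\sup_{w\in W(\mu),\ \|u\|=r}\big|(\mu_n-\mu)[\phi((w+u)^\top z)-\phi(w^\top z)]\big|.$$

Suppose first that $d_*=1+\bar\epsilon\sqrt n$. Then $D/\sqrt n\le3\lambda r^2/K^2$ and $1/\sqrt n\le\lambda r/K$. By (4) and Lemma A.1(i),

$$\mathbb EZ\le8(D+r)/\sqrt n=O(\lambda r^2/K).$$

Suppose instead that $d_*=d$. With $\phi'$ the right derivative, write the bracket in $Z$ as

$$r\int_0^1\phi'((w+tu)^\top z)\,(u^\top z/r)\,dt.$$

Each factor $f$ of the integrand lies in $[-1,1]$ and is a monotone function of a linear form. Thus $f=-1+\int_{-1}^1\mathbf 1[f>a]\,da$, and each set $\{f>a\}$ is a halfspace, possibly trivial. The integrand is therefore a signed mixture, of total weight at most $9$, of indicators of intersections of two halfspaces. These sets have VC dimension $O(d)$, so again $\mathbb EZ=O(r\sqrt{d/n})=O(\lambda r^2/K)$.

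For large $K$, Markov's inequality gives $Z<\lambda r^2/2$ with probability at least $0.995$. On this event, take any attack $A$ and let $w=w_A(\mu)$. On the sphere of radius $r$ around $w$, the population objective exceeds its value at $w$ by at least $\lambda r^2/2$. The empirical objective has the same poisoning and regularization terms, so it too is larger on this sphere than at $w$. By convexity, its minimizer lies inside the sphere. Now (5) gives $d_H\le2r$, and so $|V_n-V(\mu)|\le2\rho r$.

It remains to treat $\widehat V_n$. If $d_*=d$, the VC bound gives $\mathbb E|\widehat V_n-V_n|=O(\sqrt{d/n})$. Otherwise, let $\psi_-$ and $\psi_+$ be the ramp functions that fall linearly from $1$ to $0$ on $[-3r,-2r]$ and on $[2r,3r]$, respectively. If $w\in W(\mu)$ and $\|w'-w\|\le2r$, then

$$\mu_n\psi_-(w^\top z)\le\mathrm{Risk}(w';\mu_n)\le\mu_n\psi_+(w^\top z).$$

By regularity, both $\mu\psi_\pm(w^\top z)$ are within $3\rho r$ of $\mathrm{Risk}(w;\mu)$. By (4),

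$$\mathbb E\sup_{w\in W(\mu)}|(\mu_n-\mu)\psi_\pm(w^\top z)|\le(1+4D/r)/\sqrt n\le\lambda r\le\rho r.$$

In either case, one more application of Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 4.4

In both parts, $L(\cdot\,;\mu)$ is differentiable at every $w\in W(\mu)$. For the hinge loss, take $\phi'(a)=-\mathbf 1[a\le1]$. By (2), the empirical objective under attack $A$ has the subgradient $(\mu_n-\mu)[\phi'(w^\top z)z]$ at $w=w_A(\mu)$. Hence

$$\sup_A\|w_A(\mu_n)-w_A(\mu)\|\le\frac\Gamma\lambda,\qquad\Gamma=\sup_{w\in W(\mu),\ \|u\|\le1}(\mu_n-\mu)[\phi'(w^\top z)\,u^\top z].$$

For part 1, symmetrize and write the product as $fg=\frac14[(f+g)^2-(f-g)^2]$. Apply contraction first to the square on $[-2,2]$ and then to $\phi'$. This gives $\mathbb E\Gamma=O(1/(\lambda\sqrt n))$, and (5) with Markov's inequality proves the claim.

For part 2, Lemma A.2 with $b=1$ and (5) give $d_H\le r$ with probability at least $0.995$, for a deterministic $r=O_{\lambda,\kappa}(n^{-1/3})$. This proves the bound for $V_n$. If $w\in W(\mu)$ and $\|w'-w\|\le r$, then $\mathrm{Risk}(w';\mu_n)$ lies between $\mu_n(w^\top z\le-r)$ and $\mu_n(w^\top z\le r)$. The corresponding population probabilities are within $\kappa r$ of $\mathrm{Risk}(w;\mu)$. Lemma A.2 with $b=\pm r$ now proves the bound for $\widehat V_n$. ∎

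## B Proofs of Main Results in Section 5

We first describe the construction and state two lemmas, which are proven in Appendix C.

**Hidden parities.** Let $3\le m\le k$ with $m$ odd, and let $\theta\in(0,1]$. Under $\pi_0$, choose a uniform $m$-subset $J\subseteq[k]$ and independent uniform signs $g_j$, and put $\xi=\frac1m\sum_{j\in J}g_je_j$. For $\sigma\in\{\pm1\}^k$, define $\pi_\sigma$ by

$$\frac{d\pi_\sigma}{d\pi_0}=1+\theta\,(-1)^{(m-1)/2}\prod_{j\in J}g_j\sigma_j.$$

**Lemma B.1.**

- *(i) Under all these laws, $\|\xi\|_1=1$, $\mathbb E|\xi_j|=1/k$ and $\mathbb E\xi=0$.*
- *(ii) For every $v$, we have $\pi_0(v^\top\xi>0)\le\frac12$ and $\pi_\sigma(v^\top\xi>0)\le\frac{1+\theta}2$.*
- *(iii) $\pi_\sigma(\sigma^\top\xi\ge\frac1m)=\frac{1+\theta c_m}2$, where $c_m\ge1/m$ and $c_3=1/2$.*
- *(iv) Let $m=3$ and $k\ge6$. Suppose each of $n$ independent examples uses a draw of $\xi$ with probability $p$, and all its other randomness is independent of $\xi$ and $\sigma$. If $np\theta^2\le10^{-4}k$, the sample law under $\pi_0$ is within total variation $0.02$ of the average over $\sigma$ of the sample laws under $\pi_\sigma$.*

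**The tasks.** Let $\epsilon,\lambda,\rho$ be as in Theorem 5.1, and let $0<\tau\le1/2$. Put

$$q=\sqrt{2\lambda},\qquad a=\min\Big\{\frac1{\sqrt2},\frac q{8\epsilon}\Big\},\qquad b=\min\Big\{\frac12,\frac\lambda{8\epsilon}\Big\},\qquad\beta=\frac14+\frac\tau2-12\epsilon b.$$

Then $q\le a$, $\epsilon b\le\lambda/8$ and $|\beta|\le1/2$. The constraint set is

$$\mathcal C=\big\{(z_1,z_2,\zeta)\in\mathbb R^{2+k}:\ |z_1|\le a,\ |z_2|\le b,\ \|\zeta\|_\infty\le b,\ \|\zeta\|_2\le\tfrac12\big\}.$$

Write models as $w=(t/q,s,v)$. With $U$ uniform on $[0,1/(6\rho)]$, the clean distribution has four components.

| Component | Probability | Point $z$ | Margin $w^\top z$ |
|---|---|---|---|
| anchor | $3/4$ | $(q,0,0)$ | $t$ |
| probe | $1/12$ | $(qU,1/4,0)$ | $tU+s/4$ |
| ballast | $1/12$ | $(q/2,-\beta,0)$ | $t/2-\beta s$ |
| switch | $1/12$ | $(q,\tau,\xi/2)$ | $t+\tau s+v^\top\xi/2$ |

Call this distribution $\mu_0$ if $\xi\sim\pi_0$, and $\mu_\sigma$ if $\xi\sim\pi_\sigma$. The clean points and $\mathcal C$ lie in the unit ball. If $\epsilon\le\lambda/4$, then $b=1/2$ and $\mathcal C$ contains the clean points.

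The anchors fix $t=1$, and probes are misclassified when $s<0$. The ballast is chosen so that $s$ can be negative only if the mean coefficient of the switches falls below $1/2$.

**Lemma B.2.** *Suppose $k\ge4m^2/\bar\epsilon^2$ and $\tau\theta\le\lambda$. Then all these tasks are $\rho$-regular, and they share the clean model and the law of its margin. Moreover $V(\mu_0)=0$. For each $\sigma$, some attack on $\mu_\sigma$ misclassifies probes of total mass at least*

$$\min\Big\{\frac1{12},\ \frac\rho{288\,m\lambda}\min\Big\{\tau\theta,\ \frac{\bar\epsilon}{\tau\sqrt k}\Big\}\Big\}.\tag{6}$$

### B.1 Proof of Theorem 5.1

**The case $n\ge36/\bar\epsilon^2$.** Take $m=3$ and $k=\min\{d-2,n\}$, padding with zero coordinates if needed. Put

$$\Delta=\min\Big\{\lambda,\sqrt{\frac{d_*}n}\Big\},\qquad\theta=\frac1{100}\sqrt{\frac kn},\qquad\tau=\frac\Delta3\sqrt{\frac nk}.$$

Since $d_*\le2k$, we have $\tau\le\sqrt2/3<1/2$. Also $\tau\theta=\Delta/300\le\lambda$ and $k\ge36/\bar\epsilon^2$, so Lemma B.2 applies. From $\Delta^2\le d_*/n\le2\bar\epsilon/\sqrt n$ we get

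$$\frac{\bar\epsilon}{\tau\sqrt k}=\frac{3\bar\epsilon}{\Delta\sqrt n}\ge\Delta.$$

Thus (6) is at least $c\min\{1,\rho\Delta/\lambda\}=\eta$. This proves parts 1 and 4. By Lemma B.1(iv), $\mu_0^n$ is within total variation $0.02$ of the average of the laws $\mu_\sigma^n$.

**The case $n<36/\bar\epsilon^2$.** Here $d_*\le7$, and a single alternative suffices. Set $\tau=0$ and replace the switch by $(q/2,g/2,0)$, where $g$ is a random sign of mean $-\theta$. Use $\theta=0$ for $\mu_0$, and $\theta=\frac1{100}\min\{\lambda,n^{-1/2}\}$ for the alternative.

We follow the proof of Lemma B.2 in Appendix C.4. Its first step again gives $t=1$. For $|s|\le1/2$, the new points have margins in $[1/4,3/4]$, and the subgradient (8) becomes

$$(1+\delta)\lambda s+\theta/24-(\epsilon b+F_2).$$

Hence $-\theta/(24\lambda)\le s\le1/4$. Regularity, the risk formula (9) and $V(\mu_0)=0$ follow as in that proof.

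Placing the whole budget at $(0,-b,0)$ gives $s=-\theta/(24(1+\epsilon)\lambda)$. On the alternative, this misclassifies probes of mass at least $\min\{1/12,\rho\theta/(216\lambda)\}\ge\eta$. The two sample laws have $\chi^2$ divergence $(1+\theta^2)^n-1\le e^{10^{-4}}-1$, so their total variation is below $0.02$.

**Parts 2 and 3, in both cases.** For any estimator $T$,

$$\mathbb P_{\mu_0}(T\ge\eta/2)+\mathbb E_\sigma\mathbb P_{\mu_\sigma}(T<\eta/2)\ge0.98.$$

One of the two terms is at least $0.49$, which proves part 2.

Now fix $\sigma$ and its attack $A$. By Lemma A.1(ii), (iii) and Markov's inequality, with $\mu_\sigma^n$-probability at least $0.99$ the set $W_n$ contains a model within $104/(\lambda\sqrt n)$ of $w_A(\mu_\sigma)$. By regularity, this model misclassifies probes of mass at least $\eta-104\rho/(\lambda\sqrt n)$.

All the distributions have the same probes. So the event that some model in $W_n$ misclassifies this much probe mass depends only on the sample. It has probability at least $0.99$ under every $\mu_\sigma^n$, and hence at least $0.97$ under $\mu_0^n$. This proves part 3. ∎

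### B.2 Proof of Theorem 5.3

Take $m=3$, $\theta=1$, $k=\lceil6n^{2/3}\rceil$ and $p=\epsilon/(7\sqrt k)$. Then $np\le10^{-4}k$. Let $\mathcal C=[-\frac12,\frac12]^2\times\{\|\zeta\|_2\le\frac12\}$. With $U$ uniform on $[-1,1]$ and independent of $\xi$, draw

$$z=\begin{cases}(a_1,\ a_2+(a_1+a_2)U,\ 0)&\text{with probability }1-p\quad\text{(bulk)},\\ (1/2,\ pU,\ \xi/2)&\text{with probability }p\quad\text{(switch)},\end{cases}$$

where

$$(1-p)a_1=2\lambda(1+\epsilon)+\epsilon/2-p/4,\qquad(1-p)a_2=2\lambda(1+\epsilon)-\epsilon/2.$$

Both $a_i$ lie in $[0.06,0.065]$, so $\mathcal C$ contains the support. Define $\mu_0$ and $\mu_\sigma$ through the law of $\xi$ as before.

**Attainable models.** Fix an attack and put $\Lambda=(1+\delta)\lambda$. Replace the hinge loss on the bulk by its lower bound $1-w^\top z$, and let $w=(w_1,w_2,v)$ minimize the modified objective. Let $\mathbb E$ denote expectation over a switch, and put $\bar\alpha=\mathbb E\alpha$. The optimality conditions give

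$$\Lambda(w_1-2)=E_1+\tfrac p2(\bar\alpha-\tfrac12),\qquad\Lambda(w_2-2)=E_2+p^2\,\mathbb E[\alpha U].\tag{7}$$

Here, since $|F_i|\le\delta/2$,

$$E_1=2\lambda(\epsilon-\delta)+\tfrac\epsilon2+F_1\in[0,\epsilon],\qquad E_2=2\lambda(\epsilon-\delta)-\tfrac\epsilon2+F_2\in[-\epsilon,0].$$

Thus $|w_i-2|\le32(\epsilon+p)\le0.064$. The remaining optimality conditions give $\|v\|\le16(\epsilon+p)\le0.032$.

The bulk margin is uniform on an interval with left endpoint $a_1(w_1-w_2)$ and length $2w_2(a_1+a_2)\in[0.46,0.54]$. In particular it is below $1$, so $w$ also minimizes the true objective. The switch margin $w_1/2+pUw_2+v^\top\xi/2$ is positive. The overall margin density is at most $1/0.46+1/(2w_2)<3$.

**The distribution $\mu_0$.** Since $w_2>0$, the coefficient $\alpha$ is nonincreasing in $U$ for fixed $\xi$. So $\mathbb E[\alpha U]\le0$, and (7) gives $w_2\le2$. If $w_1<2$, the symmetry of $(U,\xi)$ gives $\bar\alpha\ge1/2$, which contradicts (7). Hence $w_1\ge2\ge w_2$, and $V(\mu_0)=0$.

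**The distribution $\mu_\sigma$.** Place the whole budget at $(-\frac12,\frac12,\frac\sigma{2\sqrt k})$. The bounds above show that this point has margin below $1$. Thus $E_1=E_2=0$ and $|\Lambda v_j-\epsilon\sigma_j/(2\sqrt k)|\le p/2$. A switch with $\sigma^\top\xi\ge1/3$ then satisfies

$$2\Lambda(w^\top z-1)=\Lambda(w_1-2)+2\Lambda pUw_2+\Lambda v^\top\xi\ge-\frac p4-\frac p4+\frac\epsilon{6\sqrt k}-\frac p2>0.$$

By Lemma B.1(iii), $\bar\alpha\le1/4$. Now (7) gives $w_1-w_2\le(-p/8+p^2)/\Lambda\le-3p$. Therefore

$$V(\mu_\sigma)\ge(1-p)\,\frac{0.06\cdot3p}{0.54}\ge\frac p4=\Omega(n^{-1/3}).$$

Lemma B.1(iv) and the testing argument of Appendix B.1 complete the proof. ∎

### B.3 Proof of Theorem 5.4

Apply Lemma B.2 with $\theta=1/2$ and $\tau=k^{-1/4}$. For large $k\ge4m^2/\bar\epsilon^2$, it gives $V(\mu_0)=0$ and $V(\mu_\sigma)=\Omega(m^{-1}k^{-1/4})$.

For part 1, take $k=\lceil4m^2/\bar\epsilon^2\rceil$ and an odd $m=\Theta(\eta^{-2/3})$ for which this gap exceeds $2\eta$. For any query $\psi$,

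$$\mu_\sigma\psi-\mu_0\psi=\binom km^{-1}\sum_{|J|=m}\psi_J\prod_{j\in J}\sigma_j,$$

with coefficients $|\psi_J|\le1$ that do not depend on $\sigma$. By orthogonality, the mean square of this difference over uniform $\sigma$ is at most $\binom km^{-1}$.

Run the algorithm with the exact answers for $\mu_0$. By Chebyshev's inequality and a union bound, all these answers are also valid for $\mu_\sigma$, except with probability $N\omega^{-2}\binom km^{-1}$. With probability at least $2/3$ the output is at most $\eta$, which is wrong for $\mu_\sigma$. Hence $N/\omega^2\ge\frac13\binom km\ge2^m/3$.

For part 2, suppose an algorithm runs in time $(d/\eta)^B$. Choose the $m$ that the hypothesis provides for $k^{2B}$ pairs. Given a pair $(J,y)$, draw the signs $(g_j)_{j\in J}$ uniformly subject to $(-1)^{(m-1)/2}\prod_jg_j=y$. The resulting $\xi$ has law $\pi_0$ in the uniform case and $\pi_\sigma$ in the planted case.

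We can therefore simulate examples, to the precision the algorithm reads, using at most one pair each. With $\eta$ a small multiple of $k^{-1/4}$ and $k$ large, the algorithm reads at most $k^{2B}$ examples. It then distinguishes the two cases with advantage at least $1/3$, contradicting the hypothesis. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma A.1

(i) Equation (2) gives $\|w_A(\mu)\|\le1/\lambda$. Comparing the objective with its value at $0$ gives $\|w_A(\mu)\|\le\sqrt{2/\lambda}$. At any point of norm at most $1/\lambda$, the subgradients of $\ell$ have norm at most $2$. So the poisoned objective has a subgradient of norm at most $2\epsilon$ at $w_c$. Hence

$$\|w_A(\mu)-w_c\|\le\min\{2\epsilon/\lambda,\ 2\sqrt{2/\lambda}\}\le D.$$

(ii) At $w=w_A(\mu_n)$ we have $g_0+\delta\,\mathbb E_\nu g(z)=0$, where $g_0\in\partial L(w;\mu_n)$, $g(z)\in\partial\ell(w;z)$ and $\|g(z)\|\le2$. Draw $N=\lfloor\delta n\rfloor$ points $z_i'$ independently from $\nu$. Then

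$$\mathbb E\Big\|g_0+\frac1n\sum_{i\le N}g(z_i')\Big\|\le\frac{2\sqrt N+2}n\le\frac4{\sqrt n}.$$

Some draw meets this bound. The vector inside the norm is a subgradient at $w$ of the objective for that finite attack, so strong convexity gives the claim.

(iii) Take the coefficients $\alpha$ from (2). At $w_A(\mu)$, the empirical objective has the subgradient $-(\mu_n-\mu)[\alpha z]$. Its expected norm is at most $1/\sqrt n$. ∎

### C.2 Proof of Lemma A.2

All constants in this proof may depend on $\lambda$ and $\kappa$.

Let $f_\vartheta(z)$ be a family of functions and $Q_0$ a fixed law for $\vartheta$. The variational formula for relative entropy and Jensen's inequality give

$$\mathbb E\sup_Q\Big\{\mathbb E_Q\Big[t\sum_if_\vartheta(z_i)-n\log\mu e^{tf_\vartheta}\Big]-\mathrm{KL}(Q\|Q_0)\Big\}\le0.$$

For $0<t\le1$, we have $\log\mu e^{tf}\le t\,\mu f+t^2\mu(f^2e^{|f|})$.

Fix $h\ge n^{-1/3}$. Suppose a family of laws $Q$ satisfies

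$$\mathrm{KL}(Q\|Q_0)=O(h^{-2}),\qquad\mathbb E_Q\,\mu\big(f_\vartheta^2e^{|f_\vartheta|}\big)=O(h).$$

Choosing $t=(nh^3)^{-1/2}$ then gives

$$\mathbb E\sup_Q\,(\mu_n-\mu)\,\mathbb E_Qf_\vartheta=O\Big(th+\frac1{tnh^2}\Big)=O\big((nh)^{-1/2}\big).\tag{$*$}$$

For $w\in W(\mu)$, $\|u\|\le1$ and $h\le2$, let $\vartheta=(\vartheta_1,\vartheta_2,\vartheta_3)$ have law

$$Q=\mathcal N(w,h^2I)\otimes\mathcal N(w,4h^2I)\otimes\mathcal N(u,I),$$

and let $Q_0$ be its centered version. Since $\|w\|\le1/\lambda$, the entropy condition holds.

Put $\psi_h=\mathbb E_QI_{\vartheta_1}$ and $e_h=|\psi_h-I_w|$. The Gaussian tail bound gives $e_h\le\frac12\exp(-(w^\top z-b)^2/2h^2)$. By the density bound, $\mu e_h=O(h)$. The disagreement probability

$$p_h=Q(I_{\vartheta_1}\ne I_{\vartheta_2})=e_h+e_{2h}(1-2e_h)$$

therefore satisfies $p_h\ge e_h$ and $\mu p_h=O(h)$.

Let $h_j=2^jn^{-1/3}$, and let $M$ be the first index with $h_M\ge1$. Multiply the identity

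$$I_w=(I_w-\psi_{h_0})+\sum_{j<M}(\psi_{h_j}-\psi_{2h_j})+\psi_{h_M}$$

by $u^\top z$. We bound the expected supremum of $\mu_n-\mu$ on each resulting term.

- For the $j$-th summand, apply $(*)$ with $h=h_j$ to $f=(I_{\vartheta_1}-I_{\vartheta_2})\,\vartheta_3^\top z$. The moment condition holds because $\mu p_h=O(h)$ and $\vartheta_3^\top z$ is an independent Gaussian with bounded mean and variance. The resulting bounds form a geometric series with sum $O(n^{-1/3})$.
- For the last term, apply $(*)$ with $h=h_M\in[1,2)$ to $f=I_{\vartheta_1}\vartheta_3^\top z$. This gives $O(n^{-1/2})$.
- The first term contributes at most $(\mu_n+\mu)p_{h_0}=2\mu p_{h_0}+(\mu_n-\mu)p_{h_0}$. Applying $(*)$ to $f=|I_{\vartheta_1}-I_{\vartheta_2}|$ bounds its expected supremum by $O(n^{-1/3})$.

This proves the vector bound. Replacing $u^\top z$ and $\vartheta_3^\top z$ by $+1$, and then by $-1$, proves the scalar bound. ∎

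### C.3 Proof of Lemma B.1

Under each law, $J$ is uniform, and given $J$ each single sign is uniform. This proves (i). Part (ii) holds because $\pi_0$ is symmetric and $d\pi_\sigma/d\pi_0\le1+\theta$.

For (iii), let $x_1,\dots,x_m$ be independent uniform signs. In $\mathbb E[\mathrm{sgn}(\sum_ix_i)\prod_ix_i]$, averaging over $x_m$ cancels every term except those in which the other signs sum to zero. The expectation is therefore $(-1)^{(m-1)/2}c_m$, where

$$c_m=2^{1-m}\binom{m-1}{(m-1)/2}.$$

This is the largest of $m$ binomial probabilities, so $c_m\ge1/m$. It follows that $\mathbb E_{\pi_\sigma}\mathrm{sgn}(\sigma^\top\xi)=\theta c_m$. Since $m$ is odd, $|\sigma^\top\xi|\ge1/m$, and (iii) follows.

For (iv), we may reveal all the randomness behind each example, as this can only increase total variation. Let $\sigma,\sigma'$ be independent and uniform, and put $S=\sigma^\top\sigma'$. The single-example likelihood ratios for $\sigma$ and $\sigma'$ have inner product

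$$1+p\theta^2\,\mathbb E_J\prod_{j\in J}\sigma_j\sigma_j'=1+p\theta^2\,\frac{S^3-(3k-2)S}{k(k-1)(k-2)}\le1+\frac{8p\theta^2S^2}{k^2}.$$

The inequality uses $k\ge6$ and the fact that $S$ is an integer with $|S|\le k$. The inner product is nonnegative, and $\mathbb Ee^{tS^2/k}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Therefore

$$1+\chi^2\le\mathbb E\exp\big(8np\theta^2S^2/k^2\big)\le(1-0.0016)^{-1/2}.$$

The total variation is at most $\frac12\sqrt{\chi^2}<0.02$. ∎

### C.4 Proof of Lemma B.2

In Steps 1–3, fix an arbitrary attack, and treat $\mu_0$ as the case $\theta=0$.

**Step 1: the coordinates $t$ and $v$.** Divide the first coordinate of (2) by $q$. This gives

$$\frac{(1+\delta)t}2=\frac34\alpha_{\rm anchor}+E+\frac{F_1}q,$$

where $E\in[0,1/4]$ comes from the other clean components and $|F_1|/q\le\epsilon a/q\le1/8$. If $t<1$, the left side is below $9/16$ and the right side is at least $5/8$. If $t>1$, the left side exceeds $1/2$ and the right side is at most $3/8$. Hence $t=1$.

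In the equation for $v_j$, the clean data contribute at most $1/(24k)$ in absolute value, and the attack contributes at most $\epsilon b\le\lambda/8$. Since $k\ge1/\bar\epsilon^2\ge1/\lambda$, we get $\|v\|_\infty\le1/6$.

**Step 2: the coordinate $s$.** Keep $t$ and $v$ at their optimal values, and regard the objective as a convex function of $s$. For $|s|\le1/2$, the probes and the ballast have margins below $1$. By the choice of $\beta$, every subgradient at such an $s$ has the form

$$(1+\delta)\lambda s-\frac\tau{12}\Big(\bar\alpha-\frac12\Big)-(\epsilon b+F_2),\qquad0\le\epsilon b+F_2\le\frac\lambda4,\tag{8}$$

where $\bar\alpha$ is the mean coefficient of the switches.

If $s>0$, a switch with nonzero coefficient has $v^\top\xi<0$. By Lemma B.1(ii), $\bar\alpha\le(1+\theta)/2$. Since $\tau\theta\le\lambda$, the expression (8) is positive for $1/3<s\le1/2$.

If $s<0$, every switch with $v^\top\xi\le0$ has coefficient $1$, so $\bar\alpha\ge(1-\theta)/2$. Then (8) is negative for $-1/2\le s<-\tau\theta/(24\lambda)$. By convexity, the minimizer satisfies

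$$-\frac{\tau\theta}{24\lambda}\le s\le\frac13.$$

**Step 3: the risk and the clean model.** On the box $\{t=1,\ |s|\le1/2,\ \|v\|_\infty\le1/6\}$, all points other than probes have margin at least $1/4$. The probes contribute a margin density of $\rho/2$ on an interval. Since $\rho\ge4$, the task is $\rho$-regular. On this box,

$$\mathrm{Risk}(w;\mu)=\min\Big\{\frac1{12},\ \frac\rho8\max\{0,-s\}\Big\}.\tag{9}$$

For $\mu_0$, Step 2 gives $s\ge0$, so $V(\mu_0)=0$.

Since $\mathbb E\xi=0$, Jensen's inequality shows that setting $v=0$ never increases the clean loss. So the clean model has $v=0$. On that subspace, neither the loss nor the margins depend on the law of $\xi$.

**Step 4: the attack on $\mu_\sigma$.** Put $\gamma=\bar\epsilon/(4\sqrt k)$ and $\Lambda=(1+\epsilon)\lambda$. The assumption $\sqrt k\ge2m/\bar\epsilon$ gives

$$\gamma\le\frac{\bar\epsilon^2}8\le\frac\lambda8,\qquad\frac1{24k}\le\frac\gamma{2m}.$$

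Also $\|\gamma\sigma/\epsilon\|_2\le1/4$. Hence the point $z_\sigma=(-a,-b,\gamma\sigma/\epsilon)$ lies in $\mathcal C$. Place the whole budget there.

We first check that $z_\sigma$ has coefficient $1$. Equation (2) gives $\|v\|_\infty\le2\gamma/\lambda$, so

$$\frac\gamma\epsilon\,\sigma^\top v\le\frac{2k\gamma^2}{\epsilon\lambda}=\frac{\bar\epsilon^2}{8\epsilon\lambda}\le\frac18\min\Big\{\frac1{\sqrt\lambda},\frac1\epsilon\Big\}\le\frac aq.$$

Thus $w^\top z_\sigma\le b|s|<1$, as required. It follows that $F_2=-\epsilon b$ and $|\Lambda v_j-\gamma\sigma_j|\le\gamma/(2m)$ for all $j$.

Every switch with $\sigma^\top\xi\ge1/m$ therefore has margin at least $1+\tau s+\gamma/(4m\Lambda)$. There are two cases.

- If this bound is at most $1$, then $\Lambda s\le-\bar\epsilon/(16m\tau\sqrt k)$.
- Otherwise all these switches have coefficient $0$, and Lemma B.1(iii) gives $\bar\alpha\le\frac12-\frac\theta{2m}$. Since (8) vanishes for the coefficients in (2), we get $\Lambda s\le-\tau\theta/(24m)$.

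As $\Lambda\le9\lambda/8$, in both cases

$$-s\ge\frac1{36\,m\lambda}\min\Big\{\tau\theta,\ \frac{\bar\epsilon}{\tau\sqrt k}\Big\}.$$

Substituting this into (9) proves (6). ∎
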